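# The minimax cost of signal strength in sparse multivariate regression with missing and multiplicatively distorted responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Missing responses and multiplicative measurement errors are both described by observing $\mathbf Y\odot\mathbf W$ in place of $\mathbf Y$. For this model, the main theorem of Alam et al. (2025) bounds the squared error of a sparse coefficient estimator with an effective noise variance of order $s^2B^2$, where $s$ is the number of nonzero coefficients per response and $B$ bounds their size. We determine how much of this signal factor is necessary. For fixed designs, we replace it by the arithmetic mean of the response variances and, under a weighted restricted eigenvalue condition, by their harmonic mean in the term proportional to $s$. For random designs, we give a sequence of convex programs and a lower bound that match up to constants. In large samples, the correct factor is $\sqrt s\,B^2$ for binary covariates. For Gaussian covariates it is $\sigma\sqrt s\,B$, where $\sigma$ is the error standard deviation, apart from the cost of one scale parameter. Only second moments of the noise are needed, and nothing is assumed about the error precision matrix.

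## 1 Introduction

Studies of methylation quantitative trait loci relate methylation at neighbouring CpG sites to nearby genetic variants. Few variants affect any one site, so the natural model is a multivariate regression with a sparse coefficient matrix. Sequencing rarely delivers the responses intact: some are lost, and those that remain may be distorted.

Alam et al. (2025) introduced `missoNet` for such data. It combines the surrogate covariances of Loh and Wainwright (2012) with the joint penalized likelihood of Rothman et al. (2010). Their theory is formulated for a sub-Gaussian matrix $\mathbf W$ of multiplicative errors. Missing data are the binary case, and they note that the results cover general multiplicative noise. We study the problem in this generality.

### 1.1 Motivation for our method

Theorem 1 of Alam et al. (2025) bounds the Frobenius error by $3\sqrt{s_{\rm tot}}\,\lambda_{\mathbf B}/\kappa'$. Here $s_{\rm tot}$ is the total sparsity, $\kappa'$ is a curvature constant, $\lambda_{\mathbf B}\ge\lambda_0\|\boldsymbol\Theta^*\|_1$ for the error precision matrix $\boldsymbol\Theta^*$, and

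$$
\lambda_0=2X_{\max}\max\Big\{\frac{\sigma_Ws_{\max}X_{\max}B_{\max}}{\mu_{\min}},\ \frac{\sigma_W\sigma_\varepsilon}{\mu_{\min}},\ \sigma_\varepsilon\Big\}\sqrt{\frac{\log p}{n}}.\tag{1}
$$

The parameters $\sigma_W$ and $\sigma_\varepsilon$ are sub-Gaussian constants, and $\mu_{\min}$ is the smallest mean of a multiplier. The first entry of the maximum makes the bound deteriorate as the signal grows.

Part of this loss is avoidable by known methods. One can fit each response on its observed rows, as in Zhang et al. (2023), with a Lasso that tolerates heteroscedasticity (Belloni et al., 2012; Fan et al., 2017; Sun et al., 2020). For purely missing data and a well-conditioned design, this removes the signal and gives the usual minimax rate (Bellec et al., 2018). Once the observed responses are also distorted, these bounds again grow with the squared norm of the coefficients.

Inverse-variance weighting is the classical remedy (Carroll and Ruppert, 1988), and it has penalized versions (Kolar and Sharpnack, 2012; Wagener and Dette, 2013). The closest result we know is due to Baby et al. (2023). For dense regression with Gaussian covariates, $p<n$ and purely multiplicative noise, they obtain the rate $\|\beta\|_2^2\{1/n+(p/n)^2\}$ up to logarithmic factors. Related low-noise effects occur in binary regression (Kuchelmeister and van de Geer, 2024; Hsu and Mazumdar, 2024; Matsumoto and Mazumdar, 2025). To our knowledge, the minimax rate was unknown for the sparse model with additive error, multiplicative error and missingness together.

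### 1.2 Summary of the proposed method

Multiplicative noise is small on rows whose mean response is near zero. These rows determine the direction of a coefficient vector accurately but say little about its length. We therefore estimate the direction from them and the length from all rows. For random designs we restrict attention to a shrinking slab around the fitted zero set, an idea taken from margin-based active learning (Balcan et al., 2007; Zhang, 2018).

Let $\pi$ be the probability that a response is observed, and let $\tau\le1$ be the coefficient of variation of its nonzero multipliers. Suppose it has $s$ nonzero coefficients bounded by $B$ and error variance at most $\sigma^2$. Put $r=s\log(ep/s)/(n\pi)$. The table gives the squared error for this response, divided by $r$, up to constants.

| Result | Effective noise variance |
|---|---|
| Bound of Alam et al. (2025) | at least $\sigma^2+(1-\pi+\tau^2)s^2B^2$ |
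| Bound for an unweighted Lasso on observed rows | $\sigma^2+\tau^2sB^2$ |
| Minimax, $\pm1$ covariates (Theorems 2 and 3) | $(\sigma+\tau B)(\sigma+\tau\sqrt sB)+\tau^2sB^2r$ |
| Minimax, Gaussian covariates (Theorems 2 and 3) | $\sigma(\sigma+\tau\sqrt sB)+\tau^2B^2/\log(ep/s)+\tau^2sB^2r$ |

The last two rates are attained as soon as $r$ is below a constant. Their gain over the second row is unbounded. At $\tau=0$ they reduce to the known rate for observed rows, for which we claim no novelty.

Section 2 sets up the model, Section 3 defines the estimators, and Section 4 states the upper and lower bounds. Section 5 discusses their scope. All proofs are in Appendix A.

### Notation

We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{1,1}$ for the elementwise $\ell_1$ norm. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum. For a vector $a$, $\|a\|_{(s)}$ is the Euclidean norm of its $s$ largest entries in absolute value, and $\mathsf H_s(a)$ keeps those entries and sets the others to zero. If $\beta$ is $s$-sparse, then $\|\mathsf H_s(a)-\beta\|_2\le2\|a-\beta\|_2$.

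The clipping function is $\psi_M(t)=\max\{-M,\min(t,M)\}$, and the Huber loss is $\ell_M(t)=\int_0^t\psi_M$. The positive constants $c$ and $C$ may change between occurrences.

## 2 Methods

The model is

$$
\mathbf Y=\mathbf X\mathbf B^*+\boldsymbol\varepsilon,\qquad \mathbf Z=\mathbf Y\odot\mathbf W,
$$

with $\mathbf X\in\mathbb R^{n\times p}$ and $\mathbf B^*=(\beta_1^*,\dots,\beta_q^*)\in\mathbb R^{p\times q}$. Given $\mathbf X$, the rows of $\boldsymbol\varepsilon$ are independent and centred, and $\operatorname{Var}(\varepsilon_{il}\mid\mathbf X)\le\sigma_l^2$ for a known $\sigma_l>0$. The rows of $\mathbf W$ are i.i.d. and independent of $(\mathbf X,\boldsymbol\varepsilon)$. Dependence across responses is arbitrary in both matrices.

We observe $\mathbf X$, $\mathbf Z$ and the positions of the zeros of $\mathbf W$. For continuous errors, these positions can be read from $\mathbf Z$. Define

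$$
\pi_l=\Pr(w_{il}\ne0),\qquad \mu_l=\mathbb Ew_{il}>0,\qquad \tau_l^2=\frac{\pi_l\,\mathbb Ew_{il}^2}{\mu_l^2}-1,\qquad m_l=n\pi_l .
$$

These quantities are taken as known. Purely missing data have $\pi_l=\mu_l$ and $\tau_l=0$.

We estimate one column at a time and drop the index $l$ when possible. Row $i$ is *observed* if $w_i\ne0$. Put $\tilde z_i=\pi z_i/\mu$. Given $w_i\neq0$, the multiplier $\pi w_i/\mu$ has mean $1$ and variance $\tau^2$. Hence, given $\mathbf X$ and that row $i$ is observed,

$$
\mathbb E\tilde z_i=f_i:=x_i^\top\beta^*,\qquad \operatorname{Var}(\tilde z_i)\le v_i:=(1+\tau^2)\sigma^2+\tau^2f_i^2.\tag{2}
$$

## 3 Estimation

### 3.1 A fixed design

Let $X_{\max}=\max_{i,j}|x_{ij}|$, $\mathbf S_{xx}=\mathbf X^\top\mathbf X/n$ and $L=\log(20p^2q/\delta)$, where $\delta\in(0,1)$. Let $\mathcal M$ be a known upper bound on $(1+\tau^2)(\sigma^2+n^{-1}\sum_if_i^2)$. Assign each observed row to $I_1$ or $I_2$ by a fair coin. An infeasible program returns zero.

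**Stage I.** Put $V_0=X_{\max}\sqrt{m\mathcal M}$. Let $\tilde\beta$ minimize $\|\beta\|_1$ subject to

$$
\Big|\sum_{i\in I_1}\psi_{V_0/\sqrt L}(x_{ij}\tilde z_i)-\frac m2(\mathbf S_{xx}\beta)_j\Big|\le3V_0\sqrt L,\qquad j=1,\dots,p .
$$

**Stage II.** Put $\hat f_i=x_i^\top\tilde\beta$ and $\hat v_i=(1+\tau^2)\sigma^2+\tau^2\hat f_i^2$. Form the $2p+1$ instruments

$$
a_i=x_{ij},\qquad a_i=x_{ij}/\hat v_i\quad(j=1,\dots,p),\qquad a_i=\operatorname{sgn}(\hat f_i).
$$

For each instrument $a$, put $V_a^2=6\sum_{i\in I_2}a_i^2\hat v_i$.

**Stage III.** Let $\hat\beta$ minimize $\|\beta\|_1$ subject to

$$
\Big|\sum_{i\in I_2}\psi_{V_a/\sqrt L}\big(a_i(\tilde z_i-\hat f_i)\big)-\sum_{i\in I_2}a_i(x_i^\top\beta-\hat f_i)\Big|\le3V_a\sqrt L\quad\text{for every instrument }a .
$$

Both programs are variants of the Dantzig selector (Candès and Tao, 2007). The resulting columns form $\widehat{\mathbf B}^{\rm F}$.

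### 3.2 A random design

The inputs are bounds $s\ge\max(1,\|\beta^*\|_0)$ and $B\ge\|\beta^*\|_\infty$, a confidence parameter $\nu\ge1$, and the design constants $K,\gamma$ of Assumption 2 below. Put

$$
R=\sqrt sB,\qquad \bar\sigma=\sigma+\gamma\tau B,\qquad T=\bar\sigma+\tau R,
$$

$$
r=\frac{s\{\log(ep/s)+\nu\}}m,\qquad \Psi=T\bar\sigma r+T^2\Big(r^2+\frac\nu m\Big).\tag{3}
$$

Let $\mathcal K=\{\beta:\|\beta\|_\infty\le B,\ \|\beta\|_2\le R\}$. Given $N$ pairs $(x_i,y_i)$, let $\mathrm{HL}(\eta,L)$ denote a minimizer of the Huber Lasso objective

$$
\frac1N\sum_{i=1}^N\ell_M(y_i-x_i^\top\theta)+\lambda\|\theta\|_1,\qquad M=\eta\sqrt{N/L},\quad\lambda=40K\eta\sqrt{L/N}.
$$

The constants $c_0,C_0,C_1,C_2$ below depend only on $K$ and are fixed in Appendix A.5. Put $d_k=2^{-k}T$. Let $J$ be the largest $k\ge0$ with $d_k\ge C_2\sqrt\Psi$, or zero if there is none. For $1\le k\le J$, put

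$$
\eta_k=\max(d_k,\bar\sigma),\qquad\nu_k=\nu+3(J-k),\qquad L_k=\log(ep/s)+\nu_k,
$$

$$
N_k=\lceil C_1sL_k\eta_k^2/d_k^2\rceil,\qquad N_k'=\lceil C_1\nu_kT^2/d_k^2\rceil .
$$

Stage I is run once, and Stages II and III are repeated for $k=1,\dots,J$. Each fit uses the first eligible rows of its batch. If there are too few, the current estimate, initially zero, is kept.

**Stage I.** Take $\lfloor m/4\rfloor$ observed rows among the first $\lceil n/2\rceil$. Apply $\mathrm{HL}(C_0T,\ \log(ep/s)+c_0m/s)$ to the pairs $(x_i,\tilde z_i)$. Project the result onto $\mathcal K$ to obtain $\beta^{(0)}$.

**Stage II (direction).** Put $b=\mathsf H_s(\beta^{(k-1)})$ and take a fresh batch of $\lceil2KTN_k/(\pi\eta_k)\rceil$ rows.

- If $\tau\|b\|_2\le\eta_k$, apply $\mathrm{HL}(C_0\eta_k,L_k)$ to $N_k$ observed pairs $(x_i,\tilde z_i)$. Call the result $\check\beta$ and skip Stage III.
- Otherwise put $u=b/\|b\|_2$ and $t=\eta_k/(\tau\|b\|_2)$. Take $N_k$ observed rows with $|u^\top x_i|\le t$ and stretch them to $x_i'=x_i+(1/t-1)(u^\top x_i)u$. Apply $\mathrm{HL}(C_0\eta_k,L_k)$ to $(x_i',\tilde z_i)$. Let $\hat h$ be the projection of the result onto $u^\perp$.

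**Stage III (length).** Take $N_k'$ observed rows from a fresh batch of $\lceil2N_k'/\pi\rceil$ rows. Apply $\mathrm{HL}(C_0T,1+\nu_k)$ to the scalar pairs $(u^\top x_i,\ \tilde z_i-x_i^\top\hat h)$ to obtain $\hat a$. Put $\check\beta=\hat au+\hat h$.

The round ends by projecting $\check\beta$ onto $\mathcal K\cap\{\beta:\|\beta-\beta^{(k-1)}\|_2\le d_{k-1}\}$, which gives $\beta^{(k)}$. The output is $\mathsf H_s(\beta^{(J)})$, and these columns form $\widehat{\mathbf B}^{\rm R}$. Each column requires $O(\log n)$ convex programs.

## 4 Theoretical properties

### 4.1 Estimation error for $\widehat{\mathbf B}^{\rm F}$

Let $S_l$ be the support of $\beta_l^*$, with $s_l=|S_l|\ge1$, and let $\mathbb C(S_l)=\{h:\|h_{S_l^c}\|_1\le3\|h_{S_l}\|_1\}$. The first condition is Assumption 1 of Alam et al. (2025).

**Assumption 1 (Restricted eigenvalue condition).** For each $l$, the minimum $\kappa_l$ of $h^\top\mathbf S_{xx}h$ over unit vectors in $\mathbb C(S_l)$ is positive.

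For each column, define the arithmetic and harmonic means of the variances in (2),

$$
\mathcal A=\frac1n\sum_iv_i,\qquad \mathcal H=\Big(\frac1n\sum_i\frac1{v_i}\Big)^{-1},
$$

and the matrix

$$
\mathbf G=\frac{\mathcal H}n\sum_i\frac{x_ix_i^\top}{v_i}+\bar x\bar x^\top,\qquad\bar x=\frac1n\sum_i\operatorname{sgn}(f_i)x_i .
$$

Let $\kappa_l^\circ$ be the minimum of $h^\top\mathbf G_lh$ over unit vectors in $\mathbb C(S_l)$.

We use the following truncation bound, in the manner of Catoni (2012).

**Lemma 1.** Let $U_i$ be independent with $\sum_i\mathbb EU_i^2\le V^2$, and let $L>0$. With probability at least $1-2e^{-L}$,

$$\Big|\sum_i\psi_{V/\sqrt L}(U_i)-\sum_i\mathbb EU_i\Big|\le3V\sqrt L.$$

**Theorem 1.** There is an absolute constant $C$ with the following property. Suppose that Assumption 1 holds and that, for every $l$,

$$
m_l\ge C\,\frac{X_{\max}^4s_l^2\mathcal M_lL}{\kappa_l^2\sigma_l^2}.\tag{4}
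$$

Then, with probability at least $1-\delta$, the columns of $\widehat{\mathbf B}^{\rm F}$ satisfy $\|\hat\beta_l-\beta_l^*\|_1\le2\sqrt{s_l}\|\hat\beta_l-\beta_l^*\|_2$ and

$$
\|\hat\beta_l-\beta_l^*\|_2^2\le\frac{CL}{m_l}\cdot\frac{X_{\max}^2s_l\mathcal A_l}{\kappa_l^2}.\tag{5}
$$

On the same event, every column for which (4) also holds with $\kappa_l^\circ$ in place of $\kappa_l$ satisfies

$$
\|\hat\beta_l-\beta_l^*\|_2^2\le\frac{CL}{m_l}\Big\{\frac{X_{\max}^2s_l\mathcal H_l}{(\kappa_l^\circ)^2}+\frac{\mathcal A_l}{\kappa_l^\circ}\Big\}.\tag{6}
$$

When $L\asymp\log p$, the sum of (5) over $l$ is at most a constant times the squared bound of Alam et al. To see this, test their Assumption 3 on matrices with one nonzero column. This gives $\kappa'\le\Theta^*_{ll}\kappa_l/2$, so their bound is at least $6\sqrt{s_{\rm tot}}\lambda_0/\min_l\kappa_l$. On the other hand, $\operatorname{Var}(w)/\mu^2=(1-\pi+\tau^2)/\pi$ gives

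$$
\frac{\mathcal A_l}{\pi_l}\le\Big(1+\frac{\sigma_W^2}{\mu_l^2}\Big)\sigma_l^2+\frac{\sigma_W^2}{\mu_l^2}(s_{\max}X_{\max}B_{\max})^2 ,
$$

which is at most three times the squared maximum in (1) when $\sigma_l=\sigma_\varepsilon$.

Theorem 1 needs neither irrepresentability nor sub-Gaussian tails. With the other parameters fixed, (4) asks for at most $n\gtrsim s_{\max}^4\log p$. Their sample size condition asks for $n\gtrsim d_q^2s_{\max}^6\log p$, where $d_q$ is the degree of $\boldsymbol\Theta^*$.

The main gain is (6). For standard Gaussian covariates and $\tau\le1$, the population versions of these quantities satisfy

$$\mathcal A\asymp\sigma^2+\tau^2\|\beta^*\|_2^2,\qquad \mathcal H\asymp\sigma(\sigma+\tau\|\beta^*\|_2),\qquad \kappa^\circ\ge0.6.$$

The rank-one term in $\mathbf G$ comes from the sign instrument. Without it, the restricted eigenvalue would be at most $\mathcal H/(\tau\|\beta^*\|_2)^2$, and the gain would disappear from the bound.

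### 4.2 Estimation error for $\widehat{\mathbf B}^{\rm R}$

Now let the pairs $(x_i,\varepsilon_i)$ be i.i.d., and let $X$ have the law of $x_i$. Call a random vector $x$ *$K$-regular* if every unit vector $v$ satisfies

$$\mathbb E\exp(|v^\top x|/K)\le2\qquad\text{and}\qquad\mathbb E(v^\top x)^2\ge K^{-2}.$$

**Assumption 2 (Slab condition).** There are $K\ge1$ and $\gamma\ge0$ such that $X$ is $K$-regular and the following holds. For every unit vector $u$ and every $t\in(0,1)$ with $t\ge\gamma\|u\|_\infty$, the event $|u^\top X|\le t$ has probability at least $t/K$. Conditionally on this event, $X+(1/t-1)(u^\top X)u$ is $K$-regular.

The parameter $\gamma$ allows discrete covariates, for which very thin slabs can be empty.

**Proposition 1.** Assumption 2 holds in each of the following cases, with $K$ and $\gamma$ depending only on $\Lambda$.

(i) $X$ is centred Gaussian and its covariance has eigenvalues in $[1/\Lambda,\Lambda]$. Here $\gamma=0$.

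(ii) The coordinates of $X$ are independent, centred, of unit variance and bounded by $\Lambda$.

Case (i) includes the autoregressive designs simulated by Alam et al. Case (ii) includes standardized genotypes at independent common variants.

The next lemma is a variant of the Huber Lasso bounds of Fan et al. (2017) and Sun et al. (2020). We prove it in the form needed here.

**Lemma 2.** Let $(x_i,y_i)$, $i\le N$, be i.i.d. copies of $(x,y)$, where $x\in\mathbb R^{p_0}$ is $K$-regular. Let $\theta$ have at most $s_0$ nonzero entries, with $1\le s_0\le p_0$. Suppose that $\xi=y-x^\top\theta$ satisfies

$$\mathbb E[x\xi]=0,\qquad\max_j\mathbb E\big[\xi^2e^{|x_j|/(2K)}\big]\le\eta^2.$$

There is $C=C(K)$ such that, if $\nu\ge0$, $L\ge\log(ep_0/s_0)+\nu$ and $N\ge Cs_0L$, then

$$\|\mathrm{HL}(\eta,L)-\theta\|_2\le C\eta\sqrt{s_0L/N}$$

with probability at least $1-2e^{-\nu}$.

Let $\mathcal B$ be the class of matrices with $\|\beta_l\|_0\le s_l$ and $\|\beta_l\|_\infty\le B_l$ for every $l$.

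**Theorem 2.** Suppose that Assumption 2 holds. There are $c,C>0$, depending only on $K$, with the following property. Let $\mathbf B^*\in\mathcal B$, and suppose that $\tau_l\le1$, $p\ge4s_l$ and $r_l\le c$ for every $l$. Then, with probability at least $1-10qe^{-\nu}$,

$$
\|\widehat{\mathbf B}^{\rm R}-\mathbf B^*\|_F^2\le C\sum_l\Psi_l,\qquad\|\widehat{\mathbf B}^{\rm R}-\mathbf B^*\|_{1,1}\le C\sum_l\sqrt{s_l\Psi_l}.
$$

Moreover,

$$
\mathbb E\|\widehat{\mathbf B}^{\rm R}-\mathbf B^*\|_F^2\le C\sum_l\big(\Psi_l+R_l^2e^{-cm_l/s_l}\big).\tag{7}
$$

For $r\le1$, expanding (3) gives

$$
\Psi\asymp\bar\sigma^2r+\bar\sigma\tau R\,r+\tau^2R^2r^2+\frac{\tau^2R^2\nu}m.\tag{8}
$$

The term $\tau^2R^2r$ in the unweighted bounds is absent. That term reflects a real cost of ignoring the variances. For standard Gaussian covariates, the sandwich formula shows that even least squares on the true support has asymptotic squared error at least $\tau^2\|\beta^*\|_2^2\|\beta^*\|_0/m$.

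### 4.3 A matching lower bound

**Theorem 3.** Let $X$ have i.i.d. standard Gaussian coordinates and set $\gamma=0$, or let it have i.i.d. uniform $\pm1$ coordinates and set $\gamma=1$. Let the $w_{il}$ be independent, each a product of independent $\mathrm{Bernoulli}(\pi_l)$ and $N(1,\tau_l^2)$ variables. Take $\nu=1$ in (3). Suppose that $\tau_l\le1$, $8\le s_l\le p/4$, $r_l\le1$ and $\sigma_l^2r_l\le R_l^2$ for every $l$. Then, for an absolute constant $c>0$,

$$
\inf_{\widehat{\mathbf B}}\ \sup\ \mathbb E\|\widehat{\mathbf B}-\mathbf B^*\|_F^2\ge c\sum_l\Psi_l .
$$

The supremum is over $\mathbf B^*\in\mathcal B$ and independent Gaussian errors whose variance in column $l$ lies in $[0,\sigma_l^2]$.

The condition $\sigma_l^2r_l\le R_l^2$ excludes signals so weak that the zero estimator beats the rate. The exponential remainder in (7) is $O(\Psi_l)$ whenever $\max(\tau_l,\sigma_l/R_l)\ge e^{-cm_l/(4s_l)}$. In that range, Theorems 2 and 3 determine the minimax risk up to constants, jointly in $n,p,q$ and all of $s_l,B_l,\sigma_l,\tau_l,\pi_l$.

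## 5 Discussion and conclusion

The signal factor in (1) combines two different effects. Missing values only reduce the sample size from $n$ to $n\pi$. Distortion of the observed values creates a true dependence on the signal, but a much weaker one than (1) or an unweighted fit suggests. For Gaussian covariates, the search for the support costs the geometric mean of the additive and total noise variances. For binary covariates, the lattice spacing adds $\tau B$ to the additive standard deviation.

The results have limits. The gain requires rows with small mean response: if all $|f_i|$ are equal, then $\mathcal H=\mathcal A$. The sharp rates are proved for $\tau_l\le1$ and random designs. As in Alam et al., the tuning uses bounds on sparsity, signal and noise. The constants are not optimized, and we report no numerical experiments.

Our estimators allow dependence across responses but do not exploit it. Theorem 3 shows that this loses nothing in the worst case. The rate for a particular dependence structure, such as a multiplier shared by all responses in a sample, remains open.

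## Appendix A Technical proofs

### A.1 Proof of Lemma 1

The case $V=0$ is trivial. Put $M=V/\sqrt L$. We have $|U-\psi_M(U)|\le U^2/M$, and $e^t\le1+t+t^2$ for $|t|\le1$. Therefore

$$\mathbb Ee^{\pm\psi_M(U_i)/M}\le\exp(\pm\mathbb EU_i/M+2\mathbb EU_i^2/M^2).$$

Multiplying over $i$ gives $\mathbb E\exp[\pm\sum_i\{\psi_M(U_i)-\mathbb EU_i\}/M]\le e^{2L}$. Markov's inequality at level $e^{3L}$ completes the proof. ∎

### A.2 Proof of Theorem 1

Fix a column. If $\beta^*$ is feasible in either program, the error $h$ of its solution satisfies $\|h_{S^c}\|_1\le\|h_S\|_1$. Hence $h\in\mathbb C(S)$ and $\|h\|_1\le2\sqrt s\|h\|_2$.

Put $\vartheta=\{\mathcal ML/(\sigma^2m)\}^{1/2}$. Condition (4) says that $X_{\max}^2s\vartheta\le c\kappa$ with $c$ as small as we wish. Note also that $\kappa\le X_{\max}^2$ and $(1+\tau^2)\sigma^2\le\mathcal H\le\mathcal A\le\mathcal M$.

*The pilot.* The variables $U_i=\mathbb I\{i\in I_1\}x_{ij}\tilde z_i$ have $\sum_i\mathbb EU_i=(m/2)(\mathbf S_{xx}\beta^*)_j$ and $\sum_i\mathbb EU_i^2\le V_0^2$. By Lemma 1, $\beta^*$ is feasible in Stage I except with probability $2pe^{-L}$. In that case,

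$$\|\mathbf S_{xx}(\tilde\beta-\beta^*)\|_\infty\le12X_{\max}\sigma\vartheta.$$

Assumption 1 then gives $\|\tilde\beta-\beta^*\|_1\le48sX_{\max}\sigma\vartheta/\kappa$. Consequently,

$$
\max_i|\hat f_i-f_i|\le\sigma,\qquad v_i/3\le\hat v_i\le3v_i.\tag{9}
$$

*Feasibility in Stage III.* Condition on $I_1$, $I_2$ and the responses in $I_1$, and suppose that (9) holds. For $i\in I_2$, the variables $a_i(\tilde z_i-\hat f_i)$ are independent with means $a_i(f_i-\hat f_i)$. Their second moments are at most $a_i^2(v_i+\sigma^2)\le6a_i^2\hat v_i$. By Lemma 1, $\beta^*$ is feasible except with probability $2(2p+1)e^{-L}$.

Write $\langle g\rangle=(2/m)\sum_{i\in I_2}g_i$ and $h=\hat\beta-\beta^*$. When $\beta^*$ is feasible,

$$
|\langle a\,x^\top h\rangle|\le12V_a\sqrt L/m\quad\text{for every instrument }a.\tag{10}
$$

*Averages over $I_2$.* Suppose that deterministic numbers $g_i$ satisfy $n^{-1}\sum_i|g_i|\le D$ and $\max_i|g_i|\le\Lambda D$, with $\Lambda L\le m$. The indicators of $I_2$ are independent $\mathrm{Bernoulli}(\pi/2)$ variables. Bernstein's inequality therefore gives, except with probability $2e^{-L}$,

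$$\Big|\langle g\rangle-\frac1n\sum_ig_i\Big|\le CD\sqrt{\Lambda L/m}.$$

We apply this to the following arrays.

- For $g_i=1$, $\operatorname{sgn}(f_i)x_{ij}$ and $x_{ij}x_{ik}$, take $\Lambda=1$ and $D=1,X_{\max},X_{\max}^2$ respectively.
- For $g_i=\mathcal H/v_i$ and $\mathcal Hx_{ij}x_{ik}/v_i$, take $\Lambda=\mathcal M/\sigma^2$ and $D=1,X_{\max}^2$ respectively.
- For $g_i=v_i$, take $\Lambda=X_{\max}^2s/\kappa$ and $D=\mathcal A$. This is valid because $f_i^2\le X_{\max}^2s\|\beta^*\|_2^2\le\Lambda n^{-1}\sum_kf_k^2$.

In particular, $\langle1\rangle\le2$, $\langle\mathcal H/v\rangle\le2$ and $\langle v\rangle\le2\mathcal A$. The failure probabilities so far sum to at most $20p^2e^{-L}=\delta/q$.

*Proof of (5).* Use (10) with $a_i=x_{ij}$, for which $V_a^2\le CX_{\max}^2m\mathcal A$. Then

$$
\kappa\|h\|_2^2-CX_{\max}^2\vartheta\|h\|_1^2\le\langle(x^\top h)^2\rangle\le CX_{\max}\sqrt{\mathcal AL/m}\,\|h\|_1 .
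$$

By (4), the left side is at least $\kappa\|h\|_2^2/2$. This gives (5).

*Proof of (6).* Put $Q=\langle\mathcal H(x^\top h)^2/v\rangle$. For $a_i=x_{ij}/\hat v_i$, we have $V_a^2\le CX_{\max}^2m/\mathcal H$. Thus (9) and (10) give

$$Q\le CX_{\max}\sqrt{\mathcal HL/m}\,\|h\|_1.$$

The sign instrument gives $|\langle\operatorname{sgn}(\hat f)x^\top h\rangle|\le C\sqrt{\mathcal AL/m}$. If the signs of $\hat f_i$ and $f_i$ differ, then $|f_i|\le\sigma$, so $v_i\le2\mathcal H$. Hence $|\operatorname{sgn}\hat f_i-\operatorname{sgn}f_i|\le2\sqrt{2\mathcal H/v_i}$ for every $i$. By Cauchy–Schwarz,

$$|\langle\operatorname{sgn}(f)x^\top h\rangle|\le C\sqrt{\mathcal AL/m}+4\sqrt Q.$$

Replacing the averages in $\mathbf G$ by averages over $I_2$ now gives

$$
\kappa^\circ\|h\|_2^2\le CQ+C\mathcal AL/m+CX_{\max}^2\vartheta\|h\|_1^2 .
$$

Under (4) with $\kappa^\circ$, the last term is at most $\kappa^\circ\|h\|_2^2/2$. Solving the resulting quadratic inequality gives (6). A union bound over columns completes the proof. ∎

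### A.3 Proof of Proposition 1

Constants here depend only on $\Lambda$. Regularity of $X$ is immediate in case (i) and follows from Hoeffding's lemma in case (ii).

Put $U=u^\top X$, and write a unit vector as $\alpha u+v$ with $v\perp u$. Its inner product with the stretched vector is $F=\alpha U/t+v^\top X$. We must show that $\Pr(|U|\le t)\ge ct$ and that, conditionally on $|U|\le t$, we have $\mathbb Ee^{|F|}\le C$ and $\mathbb EF^2\ge c$. Jensen's inequality then gives regularity for a large enough $K$.

(i) On $[-1,1]$, the density of $U$ lies between two positive constants. This gives the probability bound and $\mathbb E[(U/t)^2\mid|U|\le t]\ge c$.

Write $v^\top X=\varrho U+V$, where $V$ is centred Gaussian and independent of $U$. Then $|\varrho|\le\Lambda\|v\|_2$ and $\|v\|_2^2/\Lambda\le\mathbb EV^2\le\Lambda$. Since $F=(\alpha+t\varrho)U/t+V$, its conditional exponential moment is bounded. Its conditional second moment is at least $c(\alpha+t\varrho)^2+\|v\|_2^2/\Lambda$, which is bounded below because $\alpha^2+\|v\|_2^2=1$.

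(ii) For $|\lambda|\le1$, tilt the law of $X$ by $e^{\lambda v^\top X}$. The coordinates remain independent and bounded, with means $\lambda v_j+O(v_j^2)$ and variances $1+O(|v_j|)$. Since $u\perp v$, the tilted law of $U$ has mean $O(\|u\|_\infty)$ and variance $1+O(\|u\|_\infty)$.

For large $\gamma$, the Berry–Esseen theorem shows that this law is within Kolmogorov distance $O(\|u\|_\infty)=O(t/\gamma)$ of that of $G\sim N(0,1)$. The function $y\mapsto e^{\lambda\alpha y/t}\mathbb I\{|y|\le t\}$ has total variation bounded by an absolute constant. Therefore

$$
\mathbb E\big[e^{\lambda F}\mathbb I\{|U|\le t\}\big]=\mathbb Ee^{\lambda v^\top X}\Big(\mathbb E\big[e^{\lambda\alpha G/t}\mathbb I\{|G|\le t\}\big]+O(t/\gamma)\Big).
$$

Taking $\lambda=0$ gives $\Pr(|U|\le t)=\Pr(|G|\le t)\{1+O(1/\gamma)\}\asymp t$.

Let $G_t$ be $G$ conditioned on $|G|\le t$, independent of $X$, and put $F^\circ=\alpha G_t/t+v^\top X$. Then $\mathbb Ee^{|F^\circ|}\le C$ and $\mathbb E(F^\circ)^2\ge c$. Writing $\mathbb E_t$ for expectation given $|U|\le t$, we have shown that

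$$\mathbb E_te^{\lambda F}=\mathbb Ee^{\lambda F^\circ}+O(1/\gamma).$$

Thus $\mathbb E_te^{|F|}\le C$, and

$$
1+c\lambda^2/2-C/\gamma\le\mathbb E_t\cosh(\lambda F)\le1+\lambda^2\mathbb E_tF^2/2+C\lambda^4 .
$$

Choosing first $\lambda$ small and then $\gamma$ large gives $\mathbb E_tF^2\ge c/2$. ∎

### A.4 Proof of Lemma 2

*The score.* Put $g=N^{-1}\sum_i\psi_M(\xi_i)x_i$. Fix $j$, and let $w=|x_j|/(4K)$ and $U=\pm\psi_M(\xi)x_j/(4KM)$. Since $\mathbb E[x\xi]=0$ and $\max(w,w^2e^w)\le e^{2w}$,

$$
|\mathbb EU|\le\frac{\mathbb E[\xi^2w]}{M^2}\le\frac LN,\qquad\mathbb E[U^2e^{|U|}]\le\frac{\mathbb E[\xi^2w^2e^w]}{M^2}\le\frac LN .
$$

The inequality $e^U\le1+U+U^2e^{|U|}$ now shows that $\Xi=\sum_j\exp\{N|g_j|/(4KM)\}$ satisfies

$$\mathbb E\Xi\le2p_0e^{2L}\le s_0e^{3L-\nu}.$$

The $i$th largest $|g_j|$ is at most $(4KM/N)\log(\Xi/i)$. Since $\Xi\ge s_0$ and $\sum_{i\le s_0}\log^2(s_0/i)\le2s_0$,

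$$
\|g\|_{(s_0)}\le\frac{4KM}N\sqrt{s_0}\,\{\log(\Xi/s_0)+\sqrt2\}.
$$

By Markov's inequality, $\|g\|_{(s_0)}\le20K\eta\sqrt{s_0L/N}=\lambda\sqrt{s_0}/2$ with probability at least $1-e^{-\nu}$. By Jensen's inequality, the same bound holds for $\mathbb E\|g\|_{(s_0)}$. We also use the elementary inequality

$$
|g^\top h|\le\|g\|_{(s_0)}\big(\|h\|_2+\|h\|_1/\sqrt{s_0}\big).\tag{11}
$$

*The curvature.* We use a small-ball argument (Mendelson, 2015). Let $\mathcal V$ be the set of unit vectors with $\|v\|_1\le5\sqrt{s_0}$, and put

$$\phi(v)=\frac1N\sum_i\mathbb I\{|\xi_i|\le M/2\}\min(|x_i^\top v|,1).$$

Regularity and the Paley–Zygmund inequality give $\mathbb E\min(|x^\top v|,1)\ge2c_1$ for some $c_1=c_1(K)>0$. Also, $\Pr(|\xi|>M/2)\le4L/N$.

Let $g^\circ=N^{-1}\sum_i\omega_ix_i$, where the $\omega_i$ are independent random signs. Symmetrization, the contraction principle and (11) give

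$$\mathbb E\sup_{\mathcal V}|\phi-\mathbb E\phi|\le24\,\mathbb E\|g^\circ\|_{(s_0)}\le C\sqrt{s_0L/N}.$$

The last step is the score bound with $\xi=\omega$ and $\eta=\sqrt2$, for which no clipping occurs. For $N\ge Cs_0L$, the bounded differences inequality then gives $\inf_{\mathcal V}\phi\ge c_1$ with probability at least $1-e^{-cN}\ge1-e^{-\nu}$.

*Conclusion.* Work on both events. Put

$$D(h)=\frac1N\sum_i\{\ell_M(\xi_i-x_i^\top h)-\ell_M(\xi_i)\}+g^\top h\ge0.$$

Let $h\ne0$ lie on the segment from $0$ to $\mathrm{HL}(\eta,L)-\theta$. By convexity, the objective at $\theta+h$ is at most its value at $\theta$. Together with (11), this gives

$$
D(h)\le\tfrac52\lambda\sqrt{s_0}\|h\|_2-\tfrac12\lambda\|h\|_1 .
$$

Hence $h/\|h\|_2\in\mathcal V$.

Every observation contributes a nonnegative term to $ND(h)$. If $|\xi_i|\le M/2$, its term is at least $\frac12\min(|x_i^\top h|,M/2)^2$. For $\|h\|_2\le M/2$, Jensen's inequality therefore gives $D(h)\ge c_1^2\|h\|_2^2/2$, and so $\|h\|_2\le5\lambda\sqrt{s_0}/c_1^2$.

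This last quantity is less than $M/2$ when $N\ge Cs_0L$. The segment thus contains no point of norm $M/2$, and the bound applies to its endpoint. ∎

### A.5 Proof of Theorem 2

Fix a column. We choose $C_0$ first, then $c_0$ and $C_1$, then $C_2$, and finally the constant $c$ of the theorem.

For a $K$-regular vector $x$, a unit vector $v$ and any vector $w$, Cauchy–Schwarz gives

$$
\mathbb Ee^{|v^\top x|/(2K)}\le\sqrt2,\qquad\mathbb E\big[(w^\top x)^2e^{|v^\top x|/(2K)}\big]\le C\|w\|_2^2 .\tag{12}
$$

By (2) and $\tau\le1$, the conditional variance of an observed $\tilde z_i$ is at most $2\sigma^2+\tau^2(x_i^\top\beta^*)^2$. Each use of Lemma 2 below checks its noise condition through (12), and $C_0$ is chosen large enough for all of them. Given which rows are eligible, the selected rows are i.i.d. from the corresponding conditional law.

*The batches fit in the sample.* Round $k$ uses at most $C(T\eta_ksL_k+T^2\nu_k)/(\pi d_k^2)$ rows, where $C$ depends on $K$ and $C_1$. With $j=J-k$, we have

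$$d_k=2^jd_J,\qquad\eta_k\le2^j\eta_J,\qquad L_k\le(1+3j)L_J,\qquad\nu_k\le(1+3j)\nu.$$

If $J\ge1$, all rounds together therefore use at most

$$
Cn\,\frac{T(d_J+\bar\sigma)r+T^2\nu/m}{d_J^2}\le Cn\Big(\frac{\sqrt\Psi}{d_J}+\frac\Psi{d_J^2}\Big)\le\frac n4
$$

rows, provided $C_2$ is large. The definition of $J$ also gives $d_J\le2C_2\sqrt\Psi$ in every case.

*Stage I.* By Chernoff's inequality, there are enough observed rows except with probability $e^{-m/16}$. Lemma 2 applies with $\eta=C_0T$ and confidence parameter $c_0m/s$, and it bounds the error by $CC_0T\sqrt{r+c_0}$. For small $c_0$ and $r$, we obtain $\|\beta^{(0)}-\beta^*\|_2\le T=d_0$, except with probability $3e^{-c_0m/s}\le3e^{-\nu}$.

*One round.* Condition on the earlier batches, and suppose that $\|\beta^{(k-1)}-\beta^*\|_2\le d_{k-1}$. Then

$$\|b-\beta^*\|_2\le4d_k,\qquad\|b\|_2\le R,\qquad\|b\|_\infty\le B.$$

We show that $\|\check\beta-\beta^*\|_2\le d_k$ except with probability $6e^{-\nu_k}$.

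First suppose that $\tau\|b\|_2\le\eta_k$. Then $\tau\|\beta^*\|_2\le5\eta_k$, so Lemma 2 applies with $\eta=C_0\eta_k$. Since $\eta_k\le T$, the batch contains $N_k$ observed rows except with probability $e^{-N_k/4}\le e^{-\nu_k}$. The error is at most $CC_0d_k/\sqrt{C_1}\le d_k$.

Now suppose that $\tau\|b\|_2>\eta_k$. Then $\eta_k/T\le t<1$. Because $\eta_k\ge\gamma\tau B$, we also have $t\ge\gamma\|u\|_\infty$, so Assumption 2 applies. The expected number of eligible rows is at least $2N_k$, and there are enough except with probability $e^{-N_k/4}\le e^{-\nu_k}$.

Put $\mathbf P=\mathbf I-(1-t)uu^\top$, so that $x_i=\mathbf Px_i'$. The regression coefficient of $\tilde z_i$ on $x_i'$ is $\mathbf P\beta^*$, which has at most $2s$ nonzero entries. On the slab,

$$
\tau|x_i^\top\beta^*|\le\eta_k+|x_i'^\top\mathbf P(\beta^*-b)|,\qquad\|\mathbf P(\beta^*-b)\|_2\le4\eta_k .
$$

Hence Lemma 2 applies to the stretched rows with $\eta=C_0\eta_k$.

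Write $\beta^*=au+h$ with $h\perp u$. The projection of $\mathbf P\beta^*$ onto $u^\perp$ is $h$. Thus, except with probability $2e^{-\nu_k}$,

$$
\|\hat h-h\|_2\le CC_0d_k/\sqrt{C_1}\le T.\tag{13}
$$

Condition on an $\hat h$ satisfying (13). The population least squares coefficient in Stage III is

$$
a^\circ=a+\frac{\mathbb E[(u^\top X)\,X^\top(h-\hat h)]}{\mathbb E(u^\top X)^2},\qquad\text{so that}\quad|a^\circ-a|\le C\|\hat h-h\|_2 .
$$

The corresponding residual is $\xi=(\tilde z-X^\top\beta^*)+X^\top w$, where $w=h-\hat h-(a^\circ-a)u$ and $\|w\|_2\le CT$. By construction, $\mathbb E[\xi\,u^\top X]=0$. By (12), Lemma 2 applies with $p_0=s_0=1$ and $\eta=C_0T$.

Including the chance of too few observed rows, we obtain $|\hat a-a^\circ|\le CC_0d_k/\sqrt{C_1}$ except with probability $3e^{-\nu_k}$. Combined with (13), this gives $\|\check\beta-\beta^*\|_2\le d_k$ for large $C_1$.

In both cases, the final projection is onto a convex set containing $\beta^*$. Hence $\|\beta^{(k)}-\beta^*\|_2\le d_k$.

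*Combining the rounds.* The total failure probability is at most $3e^{-\nu}+6\sum_ke^{-\nu_k}\le10e^{-\nu}$. Hard thresholding at most doubles the error and makes the error vector $2s$-sparse. A union bound over columns gives both high-probability statements.

For the expectation, suppose that the first failure occurs in round $k\ge1$. The projections limit all subsequent movement, so

$$\|\beta^{(J)}-\beta^*\|_2\le d_{k-1}+\sum_{j\ge k}d_{j-1}\le6d_k.$$

If Stage I fails, the error is at most $2R$. Therefore

$$
\mathbb E\|\beta^{(J)}-\beta^*\|_2^2\le d_J^2+216\,d_J^2\sum_{j\ge0}(4e^{-3})^j+12R^2e^{-c_0m/s}.
$$

Thresholding and summing over columns give (7). ∎

### A.6 Proof of Theorem 3

We use independent priors for the columns. Given $\mathbf X$, the other columns then carry no information about $\beta_l^*$, so the Bayes risks add.

Fix a column. By (8) and $B\le R$, it suffices to find, for each of

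$$\sigma^2r,\qquad\tau^2R^2r^2,\qquad\gamma\tau^2BRr,\qquad\sigma\tau Rr,\qquad\tau^2R^2/m,$$

a prior and an error variance whose Bayes risk is at least a constant times that term. Only the first is needed when $\tau=0$.

*A family of alternatives.* Let $k$ be the largest odd integer not exceeding $s/2$, so that $k\ge s/4$. Let $\beta^0$ have its first $k$ entries equal to $B$, its next entry equal to $\zeta$, and all others zero. Here $\zeta$ is uniform on $[-B/2,B/2]$ and is revealed to the estimator.

For both designs, $f_0=X^\top\beta^0$ has a density bounded by $C/R$ after averaging over $\zeta$. For the $\pm1$ design, this follows because a sum of $k$ signs has atoms of size at most $C/\sqrt k$. That sum is odd, so $|f_0|\ge B/2$ in this case.

Put $s'=\lfloor s/8\rfloor$. Among the unused coordinates, take $s'$ disjoint blocks of length $Q=\lfloor p/(2s')\rfloor\ge16$. Choose a largest code in $\{1,\dots,Q\}^{s'}$ with Hamming distance at least $s'/2$, and call its size $N$. The repetition code shows that $N\ge16$. The Gilbert–Varshamov bound gives

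$$N\ge\frac{Q^{s'}}{2^{s'}Q^{s'/2}}\ge Q^{s'/4},\qquad\text{so that}\quad\log N\ge cmr.$$

For $0<d\le R/4$, each codeword defines a vector $h$ with one entry $d/\sqrt{s'}$ in each block. The vectors $\beta^0+h$ belong to the parameter class and are at least $d$ apart. For each $h$, the variable $g=X^\top h$ is symmetric and independent of $f_0$, with $\mathbb Eg^2=d^2$ and $\mathbb E|g|^3\le Cd^3$.

Let $P_f$ be the law of an observed response with mean $f$. For any reference laws $\bar P_{f_0}$ not depending on $h$, put

$$\mathcal D=\max_h\mathbb E\,\mathrm{KL}(P_{f_0+g}\,\|\,\bar P_{f_0}).$$

Given $\zeta$, the mutual information between a uniform codeword and the data is at most $m\mathcal D$. By Fano's inequality,

$$
\mathcal D\le cr\quad\Longrightarrow\quad\text{the Bayes risk is at least }d^2/8.\tag{14}
$$

The hypotheses ensure that each choice of $d$ below is at most $R/4$ when its constant is small.

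*The term $\sigma^2r$.* Take error variance $\sigma^2$ and $\bar P_{f_0}=P_{f_0}$. Multiplication by an independent variable cannot increase divergence, so

$$
\mathrm{KL}(P_{f_0+g}\,\|\,P_{f_0})\le g^2/(2\sigma^2).\tag{15}
$$

Thus (14) applies with $d^2=c\sigma^2r$.

*The terms $\tau^2R^2r^2$ and $\gamma\tau^2BRr$.* Take error variance zero, so that $P_f=N(f,\tau^2f^2)$. Use the reference law $\bar P_{f_0}=N(f_0,V)$, where

$$V=\tau^2f_0^2+(1+\tau^2)d^2=\mathbb E[\tau^2(f_0+g)^2+g^2\mid f_0].$$

The formula for Gaussian divergences and the symmetry of $g$ give

$$
2\,\mathbb E\,\mathrm{KL}=\mathbb E\log\frac V{\tau^2(f_0+g)^2}\le\mathbb E\log\Big(1+\frac{2d^2}{\tau^2f_0^2}\Big)+\mathbb E\log\frac{f_0^2}{|f_0^2-g^2|}.
$$

The functions $\log(1+y^{-2})$ and $\log_+\{y^2/|y^2-1|\}$ are integrable on $\mathbb R$ and are $O(y^{-2})$ at infinity. For either function $\varphi$ and any $a>0$, the density bound therefore gives $\mathbb E\varphi(f_0/a)\le Ca/R$. When $|f_0|\ge B/2$, it also gives $\mathbb E\varphi(f_0/a)\le Ca^2/(BR)$.

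Apply these bounds with $a=\sqrt2d/\tau$ and, conditionally on $g\ne0$, with $a=|g|$. We obtain

$$
\mathcal D\le\frac{Cd}{\tau R}\ \text{ for both designs},\qquad\mathcal D\le\frac{Cd^2}{\tau^2BR}\ \text{ for the }\pm1\text{ design}.
$$

Thus (14) applies with $d=c\tau Rr$ and, for the $\pm1$ design, with $d^2=c\tau^2BRr$.

*The term $\sigma\tau Rr$.* We may assume that $\sigma\ge\tau Rr$, since otherwise this term is below $\tau^2R^2r^2$. Take error variance $\sigma^2$, $\bar P_{f_0}=P_{f_0}$ and $d^2=c\sigma\tau Rr\le\sigma^2$.

For $f\ne0$, $P_f$ is the law of a product of independent $N(f,\tau^2f^2)$ and $N(1,\sigma^2/f^2)$ variables. If $|g|\le|f_0|/2$, adding the divergences of the two factors gives

$$\mathrm{KL}(P_{f_0+g}\,\|\,P_{f_0})\le\frac{Cg^2}{\tau^2f_0^2}.$$

Use this bound when $|f_0|>\sigma/\tau+2|g|$, and use (15) otherwise. Then

$$
\mathbb E\,\mathrm{KL}\le\mathbb E\Big[\frac{g^2}{2\sigma^2}\mathbb I\{|f_0|\le\sigma/\tau+2|g|\}+\frac{Cg^2}{\tau^2f_0^2}\mathbb I\{|f_0|>\sigma/\tau\}\Big]\le\frac CR\Big(\frac{d^2}{\sigma\tau}+\frac{d^3}{\sigma^2}\Big)\le\frac{Cd^2}{\sigma\tau R}.
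$$

So (14) applies again.

*The term $\tau^2R^2/m$.* Take error variance zero and $\zeta=0$. Compare $\beta^0$ with $(1-c\tau/\sqrt m)\beta^0$. For both designs $f_0\ne0$ almost surely, and the divergence per observed row is at most $Cc^2/m$. The total divergence is therefore at most $Cc^2$, while the squared distance between the two vectors is at least $c^2\tau^2R^2/(4m)$. Le Cam's two-point bound gives the last term. ∎
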